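# Weighted Empirical Risk Minimization for Many Targets: The Optimal Number of Rules in a Stratified Population

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Weighted empirical risk minimization corrects a shift in the proportions of $K$ strata, provided that the target proportions are known at training time. Vogel, Achab, Clémençon and Tillier (2020) showed that an error $\zeta$ in these proportions costs $O(\zeta)$ in risk. We determine how far this cost can be reduced by storing $M$ rules and selecting one when the target is revealed. For linear classifiers in $\mathbb R^d$, and for the hardest classes of VC dimension $d$, the minimax excess risk with $n$ observations is of exact order

$$\zeta M^{-1/\nu}+n^{-1/2},\qquad \nu=\sum_{j=1}^{K-1}2^{-\lceil j/d\rceil}.$$

Whenever $K>d+1$, this improves polynomially on the bounds given by polytope approximation and by metric entropy. A greedy sequence of weighted empirical risk minimizers attains the rate, and no choice of $M$ rules from the class does better in the worst case. As a by-product, we obtain the optimal rate for approximating the convex hull of a Lipschitz curve or surface by a polytope with $M$ vertices.

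**Keywords:** Statistical Learning Theory, Transfer Learning, Minimax Lower Bounds, Convex Approximation.

## 1 Introduction

*Empirical Risk Minimization* (ERM) selects a rule $\theta$ in a class $\Theta$ by minimizing the average of a loss $\ell:\Theta\times\mathcal Z\to[0,1]$ over a training sample. It presupposes that the sample represents the population in which the rule will be used. A common departure from this premise is *stratum shift*. The population is divided into $K\ge2$ strata, and the law $F_k$ of an observation $Z$ in stratum $k$ is the same at training and test time. The stratum proportions, however, change from $p'$ to $p$. With $r_k(\theta)=\mathbb E_{F_k}[\ell(\theta,Z)]$ and $r=(r_1,\ldots,r_K)$, the test risk and the excess risk are

$$\mathcal R_p(\theta)=\langle p,r(\theta)\rangle,\qquad \mathcal E_p(\theta)=\mathcal R_p(\theta)-\inf_{\Theta}\mathcal R_p .$$

Let $(Z'_i,S'_i)_{i\le n}$ be i.i.d. training observations with their strata, and let $n'_k$ be the number in stratum $k$. Vogel et al. (2020) minimize the weighted empirical risk

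$$\widetilde{\mathcal R}_{p,n}(\theta)=\sum_{k=1}^K\frac{p_k}{n'_k}\sum_{i:\,S'_i=k}\ell(\theta,Z'_i)=\langle p,\widehat r(\theta)\rangle ,\tag{1}$$

where $\widehat r_k$ is the average loss in stratum $k$. This method, *Weighted ERM* (WERM), has excess risk $O(n^{-1/2})$ over VC classes, but it requires $p$ at training time. In an appendix, they show for two strata that an error $\zeta$ in $p$ changes the risk by at most $2\zeta$. That term does not vanish as $n$ grows.

**Libraries of rules.** We ask how far this term can be reduced when $p$ becomes known only at deployment, or varies from one site to another. Let $\Delta_K$ be the probability simplex. At training time, the learner knows a guess $\widetilde p\in\Delta_K$ and a radius $\zeta\in(0,1]$ such that $p$ belongs to

$$\mathcal P_\zeta=\{q\in\Delta_K:\ \|q-\widetilde p\|_\infty\le\zeta\}.$$

The case $\zeta=1$ covers all targets. A *library procedure of size $M$* computes at most $M$ elements of $\Theta$ from the sample. When $p$ is revealed, it selects one of them, denoted by $\widehat\theta_p$.

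We prove that, in dimension $d$, the optimal replacement for the term $\zeta$ is $\zeta M^{-1/\nu}$, where

$$\nu=\nu(d,K)=\sum_{j=1}^{K-1}2^{-\lceil j/d\rceil}.\tag{2}$$

The first $d$ free proportions thus contribute $1/2$ each to the exponent, the next $d$ contribute $1/4$ each, and so on. For thresholds on the line, serving every target to accuracy $\alpha$ takes of order $\alpha^{-1/2}$ rules with two strata, $\alpha^{-3/4}$ with three and $\alpha^{-7/8}$ with four.

Section 2 states the assumptions, treats libraries built on a fixed grid of proportions and reviews earlier work. Section 3 contains the matching upper and lower bounds. Section 4 compares the exponents numerically, and Section 5 concludes. All proofs are in the Appendix.

## 2 Inaccurate Proportions - Libraries Built on a Fixed Grid

We write $J=K-1$, $\mathbf 1=(1,\ldots,1)$, and $e_j$ for the coordinate vectors. The empirical law in stratum $k$ is $\widehat F_k$, taken to be an arbitrary point mass if $n'_k=0$. We assume that the minimum of (1) is attained, which is automatic for the $0$-$1$ loss, and we adopt the usual measurability conventions.

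The upper bounds use the following condition on $\mathcal F=\{\ell(\theta,\cdot):\theta\in\Theta\}$, with an integer $d\ge1$ and a constant $A\ge1$.

**Assumption 1.** *For every finitely supported probability $Q$ and every $\lambda\in(0,1]$, the class $\mathcal F$ is covered by at most $A\lambda^{-d}$ balls of $L^1(Q)$ with radius $\lambda$ and centers in $\mathcal F$.*

By Haussler (1995), this holds with $A=e(d+1)(2e)^d$ when $\mathcal F$ has VC dimension or pseudo-dimension $d$.

The lower bounds concern binary classification. Here $Z=(X,Y)$ with $Y\in\{-1,+1\}$, $\Theta$ is a class $\mathcal G$ of classifiers, and $\ell(g,Z)=\mathbb I\{g(X)\ne Y\}$. We ask that $\mathcal G$ contain $d$ independent thresholds, in the following sense.

**Assumption 2.** *For every $N$, there are points $x_0$ and $x_{l,s}$ ($1\le l\le d$, $1\le s\le N$) such that the classifiers with $g(x_0)=+1$ induce exactly the labelings*

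$$g(x_{l,s})=+1\iff s\le s_l,\qquad (s_1,\ldots,s_d)\in\{0,\ldots,N\}^d .$$

With $x_0=0$ and $x_{l,s}=se_l$, Assumption 2 holds for the orthants $\{x\in\mathbb R^d: x_l\le\theta_l\text{ for all }l\}$, which have VC dimension $d$. It also holds for the affine halfspaces of $\mathbb R^d$. These induce $O(N^d)$ labelings on $N$ points, so they satisfy Assumption 1 with the same $d$, by the shatter-function form of Haussler's bound (Matoušek, 1999, Section 5.3). For $d=1$, they are simply the union of two classes of VC dimension one.

Under Assumption 2, risk vectors can follow any $d$ paths of small total length.

**Lemma 1.** *Suppose that Assumption 2 holds. Let $\gamma_1,\ldots,\gamma_d$ be finite sequences in $\mathbb R^K$ with*

$$\sum_{l}\sum_s\|\gamma_l(s)-\gamma_l(s-1)\|_\infty\le1/4 .$$

*There exist laws $F_1,\ldots,F_K$, a vector $r_0$ and a subclass $\mathcal G_0\subset\mathcal G$ whose risk vectors are exactly the sums $r_0+\gamma_1(s_1)+\cdots+\gamma_d(s_d)$. Moreover, $\mathcal E_p(g)\ge1/2$ for all $g\in\mathcal G\setminus\mathcal G_0$ and all $p\in\Delta_K$.*

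**Rounding the proportions.** A minimizer $\theta_q$ of $\mathcal R_q$ satisfies $\mathcal E_p(\theta_q)\le\|p-q\|_1$, which is the $K$-strata form of the bound of Vogel et al. Running WERM on a grid of $M$ points in $\mathcal P_\zeta$ therefore replaces $\zeta$ by $O(\zeta M^{-1/J})$. No grid fixed in advance does better, even with unlimited data.

**Proposition 1.** *Suppose that Assumption 2 holds. For any $q_1,\ldots,q_M\in\Delta_K$, there exist laws $F_1,\ldots,F_K$ and $p\in\mathcal P_\zeta$ such that every minimizer $g$ of any $\mathcal R_{q_i}$ satisfies*

$$\mathcal E_p(g)\ge\frac{\zeta}{256K^2}\,M^{-1/J}.$$

Two classical tools give better libraries. Approximating the convex hull of the risk vectors by a polytope gives the rate $M^{-2/J}$ (Dudley, 1974; Bronshtein and Ivanov, 1975). Storing a net of the class gives $M^{-1/d}$. In the other direction, risk vectors lying on a paraboloid force the rate $M^{-2/\min(d,J)}$. These arguments place the optimal exponent between $\min(d,J)/2$ and $\min(d,J/2)$. The two values agree only when $K\le d+1$. In every other case, (2) lies strictly between them.

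**Thresholds in three strata.** We describe informally where the new exponent comes from, with $d=1$, $K=3$ and $\zeta=1$. On a parabolic arc of size $\rho$, each of $N$ evenly spaced risk vectors beats the others, for some target, by a margin of order $\rho/N^2$. At margin $\alpha$, an arc of constant size thus carries $\alpha^{-1/2}$ points. At each of them, the path of Lemma 1 can afford a detour along a second arc of size $\alpha^{1/2}$. This arc responds to the other free coordinate of $p$ and carries $\alpha^{-1/4}$ points. Altogether, $\alpha^{-3/4}$ rules are needed. Each further stratum allows one more level of detours.

**Related work.** Storing the ROC convex hull and selecting a classifier once the class proportions are known goes back to Provost and Fawcett (2001). Mansour et al. (2021) train one model for each point of a fixed cover of the simplex. Aghbalou et al. (2023) and Harding et al. (2026) study the statistical error for a given target.

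In optimization, libraries appear as approximate convex Pareto sets (Diakonikolas and Yannakakis, 2008) and as approximate solution paths, whose complexity has exponent $1/2$ per free parameter (Giesen et al., 2012; Blechschmidt et al., 2015). Greedy refinement of an inscribed polytope is also classical (Kamenev, 1992). Schneider and Wieacker (1981) bound the difficulty of approximating a convex body from below in terms of the dimension of a set of its extreme points. To our knowledge, the exponent (2) appears in none of these settings.

Our upper bound borrows two devices. One is adding a point to its gradient, as in Minty (1962) and in the argument of Bronshtein and Ivanov. The other is pairing a cap with its polar, as in Arya et al. (2012). The new step is to pack the resulting sets at several scales and to combine the scales so that the unknown shapes of the caps cancel.

## 3 Greedy Weighted ERM - Minimax Guarantees

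### 3.1 An Upper Bound for Greedy Libraries

Fix a tolerance $\alpha>0$. *Greedy WERM* proceeds as follows.

1. Set $q_1=\widetilde p$ and let $\theta_1$ minimize $\widetilde{\mathcal R}_{q_1,n}$.
2. Given $\theta_1,\ldots,\theta_{j-1}$, look for $q_j\in\mathcal P_\zeta$ such that
$$\min_{i<j}\widetilde{\mathcal R}_{q_j,n}(\theta_i)>\min_{\Theta}\widetilde{\mathcal R}_{q_j,n}+\alpha .$$
If there is one, add a minimizer $\theta_j$ of $\widetilde{\mathcal R}_{q_j,n}$ and repeat. Otherwise, stop.
3. When $p$ is revealed, select the stored rule that minimizes $\langle p,\widehat r(\theta_i)\rangle$.

Step 3 needs only $K$ numbers per rule, so the sample can be discarded. In Step 2, the gap between the two minima is convex on each polytope where a given stored rule is best. It therefore suffices to test the vertices of these polytopes.

The number of steps is controlled by the following geometric lemma, in which $C_K=(384K^4)^{K-1}$.

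**Lemma 2.** *Let $\alpha\in(0,1)$, and let $\Omega$ be a compact convex subset of the Euclidean unit ball of $\mathbb R^J$ with nonempty interior. Let $f_1,\ldots,f_L$ be affine functions and $\xi_1,\ldots,\xi_L\in\Omega$ be such that*

$$f_j(\xi_j)=\max_{i\le L}f_i(\xi_j)\ \text{ for all } j,\qquad f_j(\xi_j)>f_i(\xi_j)+\alpha\ \text{ for all } i<j .$$

*Suppose that, for every $\lambda\in(0,1]$, the gradients of the $f_i$ are covered by at most $A\lambda^{-d}$ Euclidean balls of radius $\lambda$. Then $L\le C_KA\,\alpha^{-\nu}$.*

**Theorem 1.** *Suppose that Assumption 1 holds and that $\min_kp'_k\ge\varepsilon>0$. Let $M\ge1$ and $\alpha=K^2\zeta(C_KA/M)^{1/\nu}$. However the $q_j$ are chosen, greedy WERM stops with at most $M$ rules. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{p\in\mathcal P_\zeta}\mathcal E_p(\widehat\theta_p)\le K^2\zeta\left(\frac{C_KA}{M}\right)^{1/\nu}+C\sqrt{\frac{d+\log(2AK/\delta)}{n\varepsilon}},$$

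*where $C$ is a universal constant.*

### 3.2 A Matching Lower Bound

The next result applies to every library drawn from the class, including one built with full knowledge of $F_1,\ldots,F_K$. It also allows *randomized classifiers*, meaning probability distributions on $\mathcal G$ whose risk is defined by averaging.

**Theorem 2.** *Suppose that Assumption 2 holds. For all $K\ge2$, $M\ge1$, $\widetilde p\in\Delta_K$ and $\zeta\in(0,1]$, there exist laws $F_1,\ldots,F_K$ and a nonempty finite set $\mathcal T\subset\mathcal P_\zeta$ with the following property. For any randomized classifiers $g_1,\ldots,g_M$, at least half of the targets $p\in\mathcal T$ satisfy*

$$\min_{i\le M}\mathcal E_p(g_i)\ge\frac{\zeta}{64K^2}\,\big(2^KM\big)^{-1/\nu}.$$

Together, the two theorems determine the minimax rate.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold with the same $d$, and that $\min_kp'_k\ge\varepsilon>0$. For all $n,M\ge1$,*

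$$\inf\ \sup_{F_1,\ldots,F_K}\ \sup_{p\in\mathcal P_\zeta}\ \mathbb E\big[\mathcal E_p(\widehat\theta_p)\big]\ \asymp\ \zeta M^{-1/\nu}+n^{-1/2},$$

*where the infimum is over library procedures of size $M$ and the implied constants depend only on $d,A,K,\varepsilon$. The same holds with the supremum over $p$ inside the expectation.*

Thus, when $\zeta\ge n^{-1/2}$, a library of order $(\zeta\sqrt n)^{\nu}$ rules is necessary and sufficient to retain the rate of WERM with known proportions.

**Remark 1.** The lower bound does not rely on a large importance function. One may take $\widetilde p=p'$ uniform and $\zeta=1/(2K)$, so that every weight $p_k/p'_k$ lies in $[1/2,3/2]$.

**Remark 2.** A plain net of the class becomes nearly optimal with few strata. Let $M\ge4$, $T=\lceil\log_2\log_2M\rceil$ and $K=1+dT$. Then $\nu=d(1-2^{-T})$, and for fixed $d$ the bound of Theorem 2 equals $\zeta M^{-1/d}$ up to a power of $\log M$.

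### 3.3 Convex Hulls of Curves and Surfaces

The same arguments answer a purely geometric question.

**Corollary 2.** *There are constants $c,C>0$, depending only on $d$ and $K$, such that the following holds for every $M\ge1$. For every $1$-Lipschitz map $\Gamma:[0,1]^d\to\mathbb R^K$, the convex hull of its image is within Hausdorff distance $CM^{-1/\nu}$ of a polytope with at most $M$ vertices. For some such $\Gamma$, every polytope with at most $M$ vertices is at distance at least $cM^{-1/\nu}$.*

For curves of unit length in $\mathbb R^3$, the optimal rate is therefore $M^{-4/3}$. It lies between the rate $M^{-1}$ for general convex bodies and the rate $M^{-2}$ for smooth curves.

## 4 Numerical Values of the Exponent

Table 1 gives the exact exponent of $1/\alpha$ in the library size, with the classical upper exponent in parentheses. A fixed grid has exponent $K-1$ in every row.

| | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K=9$ |
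|---|---|---|---|---|---|
| $d=1$ | 1/2 (1/2) | **3/4** (1) | **7/8** (1) | **15/16** (1) | **255/256** (1) |
| $d=2$ | 1/2 (1/2) | 1 (1) | **5/4** (3/2) | **3/2** (2) | **15/8** (2) |
| $d=4$ | 1/2 (1/2) | 1 (1) | 3/2 (3/2) | 2 (2) | **3** (4) |

*Table 1: Values of $\nu(d,K)$ and of $\min(d,(K-1)/2)$. Strict improvements are in bold.*

The relative gain is largest at $K=2d+1$, where the exponent falls from $d$ to $3d/4$. For thresholds in three strata, keeping the rate $n^{-1/2}$ for all targets takes of order $n$ rules on a fixed grid. The classical bounds reduce this to $n^{1/2}$, and the optimal order is $n^{3/8}$.

## 5 Conclusion

Uncertainty about the target proportions costs exactly the order $\zeta M^{-1/\nu}$ when $M$ rules can be stored. WERM attains this order if its weights are chosen greedily from the data, and misses it polynomially if they are fixed in advance.

The result has three limits. The constants are not sharp in $K$. We count stored rules, and the search in Step 2 may call WERM more often than that. Finally, the lower bound concerns rules in the prescribed class and their mixtures, which is the setting of WERM. The optimal exponent for libraries of arbitrary classifiers is left open.

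## Appendix - Technical Proofs

The lower bounds use the targets

$$p(t)=(1-\zeta)\widetilde p+\zeta\Big(\frac{t_1}{K},\ldots,\frac{t_J}{K},\,1-\sum_{j\le J}\frac{t_j}{K}\Big),\qquad t\in[0,1]^J. \tag{3}$$

They belong to $\mathcal P_\zeta$, and their first $J$ coordinates fill a cube of side $\zeta/K$.

### Proof of Lemma 1

By repeating last terms, we may assume that all sequences are indexed by $0,\ldots,N$. Take the points of Assumption 2, and let $\mathcal G_0=\{g\in\mathcal G:g(x_0)=+1\}$.

Let $\delta_{l,s,k}$ be the $k$-th coordinate of $\gamma_l(s)-\gamma_l(s-1)$. The law $F_k$ puts mass $|\delta_{l,s,k}|$ on $(x_{l,s},-1)$ if $\delta_{l,s,k}\ge0$, and on $(x_{l,s},+1)$ otherwise. The remaining mass, at least $3/4$, goes to $(x_0,+1)$.

Switching the prediction at $x_{l,s}$ from $-1$ to $+1$ adds $\delta_{l,s,k}$ to $r_k$. The labeling $(s_1,\ldots,s_d)$ therefore has risk vector $r_0+\sum_l\gamma_l(s_l)$ for a fixed $r_0$. In every stratum, classifiers in $\mathcal G_0$ have risk at most $1/4$, and all others have risk at least $3/4$. ∎

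### Proof of Proposition 1

Let $h=\zeta M^{-1/J}/(4K)$. Since $M(2h)^J<(\zeta/K)^J$, some target $p$ of the form (3) differs from each $q_i$ by at least $h$ in one of its first $J$ coordinates. Define

$$v_{j,\pm}=\frac1{32K}\Big(\frac h2\mathbf 1\pm(e_j-p_j\mathbf 1)\Big),\qquad j\le J .$$

These vectors have sup norm at most $1/(16K)$. A sequence listing $0$ and all of them therefore has length at most $2J/(8K)\le1/4$. Apply Lemma 1 with this sequence as $\gamma_1$ and all other sequences equal to zero.

For $q\in\Delta_K$, we have $\langle q,v_{j,\pm}\rangle=\big(h/2\pm\langle q-p,e_j\rangle\big)/(32K)$. At each $q_i$, one of these numbers is negative, so every minimizer has a risk vector of the form $r_0+v_{j,\pm}$. At $p$, such a vector loses $h/(64K)$ against $r_0$. ∎

### Proof of Lemma 2

Let $y_i$ be the gradient of $f_i$, and set

$$\psi_i=\max_{j\le L}f_j-f_i,\qquad \beta=\frac{\alpha}{4K},\qquad c=\frac1{128K^3}.$$

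**Step 1: an ellipsoid for each function.** The function $\psi_i$ is convex, nonnegative and zero at $\xi_i$. Hence $V_i=\{\xi\in\Omega:\psi_i(\xi)\le\beta\}$ is compact and convex, with nonempty interior. By the theorem of John (1948), there are a point $m_i$ and a centered ellipsoid $B_i$ such that

$$m_i+B_i\subset V_i\subset m_i+JB_i .$$

The semi-axes $a_{i1},\ldots,a_{iJ}$ of $B_i$ lie in $(0,1]$. Let $\|\cdot\|_i$ be the norm with unit ball $B_i$, and let $\|\cdot\|_i^*$ be its dual norm. The dual unit ball $B_i^\circ$ has the same principal directions, with semi-axes $1/a_{ik}$.

**Step 2: comparing two indices.** Fix $i\ne j$. On $V_j$,

$$0\le\psi_i=\psi_j+f_j-f_i\le f_j-f_i+\beta .$$

Let $h_{ij}$ be the value at $m_j$ of the affine function on the right. This function is nonnegative on $m_j+B_j$, which gives the first inequality below. The second then follows from $V_j\subset m_j+JB_j$:

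$$\|y_j-y_i\|_j^*\le h_{ij},\qquad \psi_i\le Kh_{ij}\ \text{ on }V_j. \tag{4}$$

Put $H=h_{ij}+h_{ji}$, a sum of two nonnegative terms. If $i<j$, evaluating (4) at $\xi_j$ gives $Kh_{ij}>\alpha$. By symmetry, $H>4\beta$ in either order, and so

$$\langle m_j-m_i,\,y_j-y_i\rangle=H-2\beta>H/2. \tag{5}$$

Let $\sigma=KH/\beta\ge1$. Every $\xi\in V_i\cup V_j$ satisfies $\psi_i(\xi)\le\sigma\beta$. By convexity, $\xi_i+(\xi-\xi_i)/\sigma\in V_i$. Since $V_i$ contains $\xi_i$ and has diameter at most $2K$ for $\|\cdot\|_i$, we obtain $\|\xi-\xi_i\|_i\le2K\sigma$. The same argument applies with $i$ and $j$ exchanged. Thus, for both norms $\|\cdot\|_i$ and $\|\cdot\|_j$,

$$\operatorname{diam}(V_i\cup V_j)\le4K\sigma=16K^3H/\alpha. \tag{6}$$

**Step 3: a packing at every scale.** Take $m'_i\in m_i+\frac14B_i$ and $y'_i\in y_i+c\alpha B_i^\circ$, and likewise for $j$. By (4), replacing $m_i,m_j$ by $m'_i,m'_j$ decreases the inner product in (5) by at most $H/4$. The new points lie in $V_i\cup V_j$. By (6), replacing $y_i,y_j$ by $y'_i,y'_j$ then decreases it by at most $2c\alpha\cdot16K^3H/\alpha=H/4$. Consequently

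$$\langle m'_j-m'_i,\,y'_j-y'_i\rangle>0 .$$

This excludes $\lambda m'_i+y'_i=\lambda m'_j+y'_j$ for any $\lambda>0$. For each $\lambda\in(0,1]$, the convex sets

$$U_i=\lambda m_i+y_i+\tfrac\lambda4B_i+c\alpha B_i^\circ$$

are therefore pairwise disjoint.

Define $\omega(a,u)=\min\{1,\max(a,u/a)\}$ and

$$W_i(\lambda)=\prod_{k=1}^J\omega(a_{ik},\alpha/\lambda).$$

The set $U_i$ contains the cross-polytope centered at $\lambda m_i+y_i$ with half-diagonals $c\lambda\,\omega(a_{ik},\alpha/\lambda)$ along the principal directions of $B_i$. This cross-polytope has volume $(2c\lambda)^JW_i(\lambda)/J!$ and lies within distance $2\lambda$ of $y_i$.

All these disjoint cross-polytopes thus fit in a union of at most $A\lambda^{-d}$ balls of radius $3\lambda$, each of volume at most $(6\lambda)^J$. Since $J!\,(3/c)^J\le C_K$, comparing volumes gives

$$\sum_{i=1}^LW_i(\lambda)\le C_KA\lambda^{-d},\qquad 0<\lambda\le1. \tag{7}$$

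**Step 4: combining the scales.** Let $T=\lfloor J/d\rfloor$ and $\lambda_t=\alpha^{1-2^{-t}}$ for $0\le t\le T$. Define the weights

$$\pi_0=2^{-T},\qquad \pi_t=2^{t-1-T}\quad(1\le t\le T).$$

They sum to one, and $\pi_t=\sum_{s<t}\pi_s$ for $t\ge1$. For $a=\alpha^x$ with $x\ge0$,

$$\omega(a,\alpha/\lambda_t)=\alpha^{\tau_t(x)},\qquad \tau_t(x)=\max\{0,\min(x,2^{-t}-x)\}.$$

The function $\tau=\sum_t\pi_t\tau_t$ is continuous and piecewise linear, and it vanishes at $0$ and on $[1,\infty)$. Its slope is $1$ on $(0,2^{-T-1})$. For $0\le t\le T$, its slope on $(2^{-t-1},2^{-t})$ is $\sum_{s<t}\pi_s-\pi_t\le0$. Hence $\tau\le2^{-T-1}$ everywhere. Whatever the semi-axes of $B_i$, it follows that

$$\prod_{t=0}^TW_i(\lambda_t)^{\pi_t}\ge\alpha^{J2^{-T-1}}.$$

Sum over $i$, then apply Hölder's inequality and (7):

$$L\,\alpha^{J2^{-T-1}}\le\prod_{t=0}^T\Big(\sum_{i}W_i(\lambda_t)\Big)^{\pi_t}\le C_KA\,\alpha^{-d\sum_t\pi_t(1-2^{-t})}.$$

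Since $\sum_t\pi_t2^{-t}=2^{-T}+T2^{-T-1}$, the resulting exponent of $1/\alpha$ in the bound on $L$ is

$$d(1-2^{-T})+(J-dT)2^{-T-1}=\sum_{j=1}^J2^{-\lceil j/d\rceil}=\nu .\qquad∎$$

### Proof of Theorem 1

**Size of the library.** For $q\in\mathcal P_\zeta$ and $\theta\in\Theta$, the optimality of $\theta_1$ at $\widetilde p$ gives

$$\langle q,\widehat r(\theta_1)-\widehat r(\theta)\rangle\le\|q-\widetilde p\|_1\le K\zeta .$$

If $\alpha\ge K^2\zeta$, the procedure therefore stops with one rule. Suppose now that $\alpha'=\alpha/(K^2\zeta)<1$. For $\xi\in\mathbb R^J$, set

$$q(\xi)=\widetilde p+\zeta\sqrt J\,\big(\xi,-\langle\mathbf 1,\xi\rangle\big),\qquad f_\theta(\xi)=-\frac{\langle q(\xi),\widehat r(\theta)\rangle}{K^2\zeta}.$$

The set $\Omega=\{\xi:q(\xi)\in\mathcal P_\zeta\}$ is compact, convex and contained in the unit ball. It has nonempty interior by (3).

The gradient of $f_\theta$ has coordinates $-\sqrt J\,(\widehat r_j(\theta)-\widehat r_K(\theta))/K^2$. With $Q=K^{-1}\sum_k\widehat F_k$, we get

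$$\|\nabla f_\theta-\nabla f_{\theta'}\|_2\le\frac J{K^2}\|\widehat r(\theta)-\widehat r(\theta')\|_1\le\|\ell(\theta,\cdot)-\ell(\theta',\cdot)\|_{L^1(Q)} .$$

Assumption 1 thus provides the covering condition of Lemma 2. If the procedure has produced $L$ rules, the remaining conditions hold with margin $\alpha'$, functions $f_{\theta_j}$ and points $\xi_j$ defined by $q(\xi_j)=q_j$. Hence $L\le C_KA(\alpha')^{-\nu}=M$.

**Excess risk.** Let $D=\max_k\sup_\theta|\widehat r_k(\theta)-r_k(\theta)|$. The stopping rule gives $\mathcal E_p(\widehat\theta_p)\le\alpha+2D$ for all $p\in\mathcal P_\zeta$.

We may assume that $n\varepsilon\ge8\log(2K/\delta)$, since otherwise the claim is trivial for $C\ge3$. By Chernoff's bound, with probability at least $1-\delta/2$, every $n'_k$ is at least $n\varepsilon/2$.

Condition on the strata of the observations. Those in stratum $k$ are then i.i.d. with law $F_k$. By Assumption 1, the empirical $L^2$ covering numbers of $\mathcal F$ at radius $u\le1$ are at most $Au^{-2d}$. Symmetrization, Dudley's entropy integral and the bounded differences inequality (Boucheron et al., 2013) give, with conditional probability at least $1-\delta/(2K)$,

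$$\sup_\theta|\widehat r_k(\theta)-r_k(\theta)|\le C'\sqrt{\frac{d+\log A}{n'_k}}+\sqrt{\frac{\log(2K/\delta)}{2n'_k}},$$

where $C'$ is universal. A union bound over $k$ completes the proof. ∎

### Proof of Theorem 2

**A grid of risk vectors.** Set

$$b=(2^KM)^{1/\nu},\qquad \eta=\frac{\zeta}{32K^2b},\qquad N_j=\big\lfloor b^{\,2^{-\lceil j/d\rceil}}\big\rfloor\quad(1\le j\le J).$$

Let $\mathcal U_j=\{1/N_j,2/N_j,\ldots,1\}$, $\mathcal U=\prod_j\mathcal U_j$ and $\mathcal T=\{p(t):t\in\mathcal U\}$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $|\mathcal T|=|\mathcal U|\ge2^{-J}b^\nu=2M$.

For $u\in[0,1]$, define

$$v_j(u)=\frac{N_j^2}{16Kb}\left[\frac{\zeta u^2}{2K}\mathbf 1-u\big(e_j-(1-\zeta)\widetilde p_j\mathbf 1\big)\right]\in\mathbb R^K .$$

The bracket is $2$-Lipschitz in sup norm, so $v_j$ has Lipschitz constant at most $N_j^2/(8Kb)$. For $u\in\mathcal U$, let $v(u)=\sum_jv_j(u_j)$. By (3),

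$$\langle p(t),\,e_j-(1-\zeta)\widetilde p_j\mathbf 1\rangle=\zeta t_j/K .$$

It follows that, for distinct $u,t\in\mathcal U$,

$$\langle p(t),v(u)-v(t)\rangle=\eta\sum_{j}N_j^2(u_j-t_j)^2\ge\eta. \tag{8}$$

**Realization by $d$ short paths.** For $1\le l\le d$, let $I_l=\{j\le J:j\equiv l \pmod d\}$. List the points of $\prod_{j\in I_l}\mathcal U_j$ in lexicographic order, with smaller indices varying more slowly. Let $\gamma_l$ be the corresponding sequence of vectors $\sum_{j\in I_l}v_j(u_j)$, with $\gamma_l=0$ if $I_l$ is empty.

For $j\in I_l$, the coordinate $u_j$ sweeps its range $\Pi_j=\prod_{i\in I_l,\,i<j}N_i$ times, so its total variation is at most $2\Pi_j$. Writing $s=\lceil j/d\rceil$, we have

$$\Pi_j\le b^{\,1-2^{1-s}},\qquad N_j^2\le b^{\,2^{1-s}},$$

and hence $\Pi_jN_j^2\le b$. The total length of the sequences is therefore at most

$$\sum_{j=1}^J2\Pi_j\,\frac{N_j^2}{8Kb}\le\frac J{4K}\le\frac14 .$$

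Lemma 1 provides laws under which the risk vectors of $\mathcal G_0$ are exactly the vectors $r_0+v(u)$ with $u\in\mathcal U$. All other classifiers have excess risk at least $1/2\ge\eta$.

**Counting.** By (8), the vectors $v(t)$ are distinct, and at the target $p(t)$ every classifier with risk vector other than $r_0+v(t)$ has excess risk at least $\eta$. A randomized classifier with excess risk below $\eta/2$ at $p(t)$ must thus give probability more than $1/2$ to this risk vector. It can do so for at most one $t$.

Consequently, $M$ randomized classifiers leave at least $|\mathcal T|-M\ge|\mathcal T|/2$ targets with excess risk at least $\eta/2$, which is the stated bound. ∎

### Proof of Corollary 1

The procedure of Theorem 1 does not depend on $\delta$. Integrating its tail bound gives the upper bound, with the supremum over $p$ inside the expectation.

For the lower bound, take the laws of Theorem 2. Neither the law of the sample nor the library depends on $p$. Averaging over $p\in\mathcal T$ shows that some fixed target has expected excess risk at least $\zeta(2^KM)^{-1/\nu}/(128K^2)$.

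For the term $n^{-1/2}$, let $X=x_{1,1}$ in every stratum, with $\mathbb P\{Y=+1\}=1/2\pm h$ and $h=1/(8\sqrt n)$. The class contains both predictions at this point, and the wrong one has excess risk $2h$. The Kullback-Leibler divergence between the two sample laws is

$$2nh\log\frac{1+2h}{1-2h}\le16nh^2=\frac14 .$$

By Pinsker's inequality, their total variation distance is below $1/2$. Any procedure therefore errs with probability at least $1/4$ under one of them, and its expected excess risk is then at least $1/(16\sqrt n)$. The larger of the two lower bounds is at least half their sum. ∎

### Proof of Corollary 2

**Upper bound.** Fix $\alpha\in(0,1)$ and a facet of the cube $[-1,1]^K$. Parametrize the facet affinely as $w(\xi)$, with $\xi\in\Omega=[-J^{-1/2},J^{-1/2}]^J$, and set $f_\theta(\xi)=\langle w(\xi),\Gamma(\theta)\rangle$. The gradient of $f_\theta$ is a $\sqrt J$-Lipschitz function of $\theta$, so the covering condition of Lemma 2 holds with $A$ depending only on $d$ and $K$.

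Start with a maximizer at an arbitrary point of $\Omega$. Add a maximizer wherever the chosen functions fall short of $\max_\theta f_\theta$ by more than $\alpha$. By Lemma 2, this stops after $O(\alpha^{-\nu})$ steps.

Pool the points obtained for the $2K$ facets. The support function of their convex hull is within $\alpha$ of that of the image of $\Gamma$ on the boundary of the cube, and hence on the unit sphere. The Hausdorff distance is thus at most $\alpha$. Taking $\alpha$ of order $M^{-1/\nu}$ proves the claim for large $M$. For bounded $M$, a single point suffices, since the image has diameter at most $\sqrt d$.

**Lower bound.** Take the sequences $\gamma_l$ from the proof of Theorem 2 with $\zeta=1$, and interpolate each as a polygonal path of constant speed on $[0,1]$. The map $\Gamma(\theta)=\sum_l\gamma_l(\theta_l)$ is $\sqrt K$-Lipschitz. The convex hull of its image is $\mathcal C=\operatorname{conv}\{v(u):u\in\mathcal U\}$.

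Suppose that a polytope with at most $M$ vertices is at Hausdorff distance $h$ from $\mathcal C$, and project its vertices onto $\mathcal C$. Since $\|p\|_2\le1$, for every $p\in\mathcal T$ one of the projected points is within $2h$ of minimizing $\langle p,\cdot\rangle$ over $\mathcal C$. These points are mixtures of the $v(u)$, so the counting step in the proof of Theorem 2 gives $2h\ge\eta/2$. Dividing $\Gamma$ by $\sqrt K$ concludes the proof. ∎
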